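\documentclass{siamart220329}

\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfell}{\boldsymbol{\ell}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bfPi}{\boldsymbol{\Pi}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\bn}{bn}
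\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Brambles, treewidth, and the continuous hemiplex Cholesky decomposition of sparse symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every real symmetric matrix has a Cholesky factorization over the hemiplex numbers. We ask how many of its columns must be \emph{exceptional}, meaning not replaceable by a real column, if the factor is to depend continuously on the matrix. Consider the matrices with sparsity graph $G$ and at most $q$ nonpositive eigenvalues. Without continuity, $q$ exceptional columns suffice. With continuity, the best worst-case number is determined exactly in two cases: for chordal $G$ it is the largest number of vertices covered by $q$ cliques, and for $q=1$ it is the treewidth of $G$ plus one. For all $G$ and $q$ it is within a factor of two of a generalized bramble number. The lower bounds hold even for dense, non-triangular factors. Given a suitable ordering and a positive lower bound on the $(q+1)$st eigenvalue, the upper bounds are attained by one pass of elimination, with the fill and the order of cost of ordinary Cholesky factorization. Linear equations are then solved by substitution and one dense system, whose order obeys the same bound. For band matrices, a variant has growth factor at most $5$ and at most three times the optimal number of exceptional columns. All results are for exact arithmetic.
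\end{abstract}

\section{Introduction}

To solve
\begin{equation}
\bfA\bfx=\bfb
\end{equation}
with $\bfA$ symmetric and positive-definite, one computes the Cholesky factor, which is a continuous function of $\bfA$. Edelman and Holy \cite{EH} extend this factorization to all symmetric matrices by taking the entries of the factor from a three-dimensional Jordan algebra, the hemiplex numbers. Each column carries a parameter $d_j$, which they set to the sign of the pivot. Columns with $d_j=\pm1$ behave like those of $LDL^T$ factorization, and each column with $d_j=0$ adds one unknown to a dense auxiliary system. This choice is discontinuous. Their closing question is how to let $d_j$ vary continuously and still carry out the substitutions.

A continuous factorization is easy to write down if every column may be unlike a real one, but then the auxiliary system is as large as the original. We therefore ask: \emph{how many columns of a continuous hemiplex factorization must be exceptional?} One might expect one column for each negative eigenvalue. It will be shown that the cost of a negative eigenvalue is instead a whole frontal matrix. For matrices with at most $q$ nonpositive eigenvalues and a chordal sparsity graph, the best worst-case number is the largest number of vertices in $q$ cliques. For $K\times K$ matrices of half-bandwidth $w$, this is $\min\{K,q(w+1)\}$. For an arbitrary graph the number is the treewidth plus one when $q=1$, and we determine it within a factor of two for every $q$ (Theorem~\ref{thm:main}). Our upper bounds come from an explicit continuous rule for $d_j$, which uses one threshold parameter. Together with a substitution procedure valid for arbitrary $d_j$, this answers the question in \cite{EH} in exact arithmetic.

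In real terms a hemiplex factorization is a difference of two Cholesky factorizations, a form that was considered earlier by Park \cite{Park}. Our rule is related to modified Cholesky methods \cite{GM}, of which Kleppe \cite{Kleppe} gives a smooth version, and to Stewart's practice of altering pivots and correcting the solution afterwards \cite{Stewart}. We know of no earlier continuous rule for which the number of altered pivots is bounded in terms of the inertia and the fronts.

It is well known that eigenvectors cannot be chosen continuously. A recent $2\times2$ statement of this for directions of negative curvature is in \cite{KPP}, and Agrachev \cite{Agrachev} studies the eigenvector bundles of dense matrices. The closest link between sparse spectra and treewidth that we know is given by the parameters of Colin de Verdi\`ere \cite{CdV} and van der Holst \cite{vdH}, which measure the nullity of positive-semidefinite matrices. These are at most the treewidth plus one, but they are also $O(\sqrt{K+e})$ for a graph with $e$ edges \cite{LV}, and so fall far short of the treewidth of a sparse expander. For $q=1$, the quantity studied here recovers the treewidth of every graph.

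\section{The hemiplex and sparse Cholesky factorizations}
\label{sec:review}

The hemiplex numbers \cite{EH} are spanned by $1$, $\mu$ and $\nu$, with $\mu^2=\nu^2=0$ and $\mu\nu=\nu\mu=-1/2$. Conjugation changes the signs of $\mu$ and $\nu$. Only the pure-hemi numbers $m\mu+n\nu$ appear in the factors, and for these
\begin{equation}
\label{eq:product}
(m\mu+n\nu)\,\overline{(m'\mu+n'\nu)}=\tfrac12(mn'+nm').
\end{equation}
A pure-hemi matrix can be written with real coefficient matrices in two ways,
\begin{equation}
\bfL=\bfL_\mu\,\mu+\bfL_\nu\,\nu=\bfL_+(\mu+\nu)+\bfL_-(\mu-\nu),
\end{equation}
and \eqref{eq:product} gives
\begin{equation}
\label{eq:difference}
\bfL\bfL^*=\bfL_+\bfL_+^T-\bfL_-\bfL_-^T .
\end{equation}

Let $G$ be a graph on $\{1,\ldots,K\}$. A symmetric matrix has \emph{pattern} $G$ if $A_{ik}=0$ whenever $i$ and $k$ are distinct and non-adjacent. Entries on edges are allowed to vanish. We write $\lambda_1\le\cdots\le\lambda_K$ for the eigenvalues, $\|\bfA\|$ for the spectral norm, and $\bfA[U]$ for a principal submatrix. Two vertex sets are \emph{separated} if they are disjoint and no edge joins them.

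Let $T_j$ be the component containing $j$ of the subgraph induced on $\{1,\ldots,j\}$. Let $N_j$ be the set of vertices outside $T_j$ that have a neighbor in $T_j$. The $j$th \emph{front} is $F_j=\{j\}\cup N_j$, and the \emph{parent} of $j$ is $p(j)=\min N_j$. If $N_j$ is empty, $j$ is a root, and we put $F_{p(j)}=\emptyset$. We use the following standard facts \cite{Liu}.
\begin{itemize}
\item The $j$th column of the Cholesky factor is supported on $F_j$.
\item The members of $N_j$ are ancestors of $j$, and $N_j\subseteq F_{p(j)}$.
\item $T_j$ consists of $j$ and the sets $T_i$ of its children. The latter are pairwise separated, as are the sets $T_i$ of the roots.
\item A chordal graph has an ordering in which every front is a clique.
\end{itemize}
For a given ordering, let $f_q$ be the largest size of a union of at most $q$ fronts. The minimum of $f_1$ over all orderings is $\tw(G)+1$, where $\tw$ is the treewidth \cite{BGHK}.

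\section{Exceptional columns}
\label{sec:lower}

A column $\bfell_j$ of $\bfL$ contributes the real matrix
\begin{equation}
\bfell_j\bfell_j^*=\bfell_j^+(\bfell_j^+)^T-\bfell_j^-(\bfell_j^-)^T
\end{equation}
to \eqref{eq:difference}. If this is positive-semidefinite, then it has rank at most one, and a real column would have served equally well. Otherwise we call the column \emph{exceptional}.

For $1\le q<K$, let $\calA_q(G)$ be the set of symmetric matrices with pattern $G$ and $\lambda_{q+1}>0$. Any one such matrix can be factored with at most $q$ exceptional columns, by taking $\bfL_+$ and $\bfL_-$ to be factors of its positive and negative parts.

A \emph{continuous factorization} on a set of matrices is a continuous map $\bfA\mapsto\bfL$ into the pure-hemi $K\times n$ matrices, for some fixed $n$, with $\bfL\bfL^*=\bfA$. We do not require $\bfL$ to be square, triangular or sparse. Let $\ex_q(G)$ be the least $r$ for which some continuous factorization on $\calA_q(G)$ never has more than $r$ exceptional columns.

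\subsection{An example}

Take the reflections $\bfA=\bfI-2\bfx\bfx^T$ with $\bfx=(\cos t,\sin t)^T$. Each has one negative eigenvalue. Suppose that a continuous factorization had just one exceptional column for every $t$. Being exceptional is an open condition, so it would always be the same column $j$. Since $\bfx^T\bfA\bfx<0$, the number $\bfx^T\bfell_j^-$ could never vanish. But between $t=0$ and $t=\pi$ the matrix returns to itself and $\bfx$ changes sign. Hence some reflection has two exceptional columns.

The argument needs a family of matrices that is even in $\bfx$ and has $\bfx$ as a negative direction. We now build such families, of higher dimension, inside a sparse pattern.

\subsection{Brambles and the lower bound}

Call a family $\calB$ of nonempty connected vertex sets a \emph{$q$-bramble} if it has no $q+1$ pairwise separated members. Its \emph{order} is the least number of vertices needed to meet all its members. Let $\bn_q(G)$ be the largest order of a $q$-bramble, so that $\bn_0(G)=0$. A $1$-bramble is a bramble in the usual sense, and the theorem of Seymour and Thomas \cite{ST} states that
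\begin{equation}
\label{eq:ST}
\bn_1(G)=\tw(G)+1 .
\end{equation}

\begin{lemma}
\label{lem:sphere}
Let $1\le q<K$, $r=\bn_q(G)$ and $\sigma>0$. There is an $r$-dimensional subspace of $\Real^K$, with unit sphere $\Sigma$, and a continuous map $\bfx\mapsto\bfA(\bfx)$ from $\Sigma$ to the symmetric matrices with pattern $G$, such that
\[
\bfA(-\bfx)=\bfA(\bfx),\qquad \bfx^T\bfA(\bfx)\bfx<0,\qquad \lambda_{q+1}(\bfA(\bfx))\ge\sigma .
\]
\end{lemma}
\begin{proof}
Let $\calB$ be a $q$-bramble of order $r$. Take the subspace of vectors $(P(1),\ldots,P(K))$, where $P$ is a polynomial of degree less than $r$. A vector $\bfx\in\Sigma$ has fewer than $r$ zero entries, so its support contains a member of $\calB$. Call a component of the subgraph induced on the support \emph{active} if it contains a member of $\calB$. Distinct components are separated, so there are between $1$ and $q$ active components.

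Define a positive-semidefinite matrix $\bfM(\bfx)$ with pattern $G$, and a diagonal matrix $\bfPi(\bfx)$, by
\begin{equation}
\bfy^T\bfM(\bfx)\bfy=\sum_{\{i,k\}\text{ an edge}}(x_iy_k-x_ky_i)^2,
\qquad
\Pi_{ii}(\bfx)=\sum_{B\in\calB,\;i\in B}\;\prod_{k\in B}x_k^2 .
\end{equation}
Both are even in $\bfx$. The diagonal of $\bfPi(\bfx)$ vanishes outside the active components, and it is positive somewhere in each of them. Hence $\epsilon=\frac12\min_\Sigma\bfx^T\bfPi(\bfx)\bfx$ is positive. For $\omega>0$ put
\begin{equation}
\bfA_\omega(\bfx)=\omega\bfM(\bfx)-\bfPi(\bfx)+\epsilon\bfI .
\end{equation}
Since $\bfx^T\bfM(\bfx)\bfx=0$, we have $\bfx^T\bfA_\omega(\bfx)\bfx\le-\epsilon$.

Fix $\bfx$, and let $Y$ be the space of vectors $\bfy$ with $\sum_{i\in C}\Pi_{ii}x_iy_i=0$ for each active component $C$. Its codimension is at most $q$. Suppose that $\bfy\in Y$ and $\bfy^T\bfM\bfy=0$. Then $y_i/x_i$ is constant on each active component, and the definition of $Y$ forces the constant to be zero. So $\bfPi\bfy=0$ and $\bfy^T(\epsilon\bfI-\bfPi)\bfy=\epsilon\|\bfy\|^2$. By compactness of the unit sphere of $Y$, the form $\bfA_\omega(\bfx)$ is positive-definite on $Y$ for large $\omega$, and then $\lambda_{q+1}(\bfA_\omega(\bfx))>0$.

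The sets $\{\bfx:\lambda_{q+1}(\bfA_\omega(\bfx))>0\}$ are open, increase with $\omega$, and cover $\Sigma$. One of them is therefore all of $\Sigma$. Multiplying that $\bfA_\omega$ by a large constant gives $\lambda_{q+1}\ge\sigma$ throughout.
\end{proof}

The Borsuk--Ulam theorem states that a continuous odd map from the sphere $S^{r-1}$ to $\Real^{r-1}$ has a zero \cite{Matousek}. We use it to find a point at which an odd map has many nonzero coordinates, as in the work of Fan \cite{Fan}.

\begin{theorem}
\label{thm:lower}
Let $1\le q<K$ and $\sigma>0$. Every continuous factorization on $\{\bfA\in\calA_q(G):\lambda_{q+1}(\bfA)\ge\sigma\}$ has at least $\bn_q(G)$ exceptional columns at some matrix. In particular, $\ex_q(G)\ge\bn_q(G)$.
\end{theorem}
\begin{proof}
Use the family of Lemma~\ref{lem:sphere}. With the columns evaluated at $\bfA(\bfx)$, define $\bfg:\Sigma\to\Real^n$ by
\begin{equation}
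\label{eq:g}
g_j(\bfx)=(\bfx^T\bfell_j^-)\,\max\bigl\{0,\;(\bfx^T\bfell_j^-)^2-(\bfx^T\bfell_j^+)^2\bigr\}.
\end{equation}
This map is continuous and odd. We have $g_j(\bfx)\ne0$ exactly when $\bfx^T(\bfell_j\bfell_j^*)\bfx<0$, and in that case column $j$ is exceptional. Since $\bfx^T\bfA(\bfx)\bfx<0$, the vector $\bfg(\bfx)$ is never zero. This settles the case $r=1$.

For $r\ge2$, let $\bfW$ be the $(r-1)\times n$ Vandermonde matrix $W_{ij}=j^{i-1}$. Any $r-1$ or fewer of its columns are independent. By the Borsuk--Ulam theorem, $\bfW\bfg(\bfx)=0$ for some $\bfx$. The nonzero vector $\bfg(\bfx)$ then has at least $r$ nonzero entries.
\end{proof}

\begin{corollary}
\label{cor:indefinite}
If the factor in Theorem~\ref{thm:lower} is square, then at some matrix at least $\bn_q(G)-q$ of the contributions $\bfell_j\bfell_j^*$ are indefinite.
\end{corollary}
\begin{proof}
The matrix found above has at least $K-q$ positive eigenvalues, and each contribution has at most one. So at most $q$ of the $K$ contributions lack a positive eigenvalue, while at least $\bn_q(G)$ have a negative one.
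\end{proof}

An indefinite contribution has rank two, so it is not available in $LDL^T$ factorization either. In the convention of \cite{EH} it requires $|d_j|<1$.

\section{A concrete continuous factorization}
\label{sec:upper}

\subsection{Calculating the factorization}

At step $j$, let $a_j$ be the pivot and let $v_i$, $i\in N_j$, be the entries below it. Choose $d_j\in[0,1]$, with $d_j=0$ whenever $a_j\le0$. Put $\beta_j=d_j^2/a_j$ if $d_j>0$, and $\beta_j=0$ otherwise. We take
\begin{equation}
\label{eq:column}
L_{jj}=\mu+a_j\nu,\qquad L_{ij}=\frac{2v_i}{1+d_j^2}\,(\beta_j\mu+\nu)\quad(i\in N_j).
\end{equation}
By \eqref{eq:product},
\begin{equation}
\label{eq:update}
L_{jj}\bar L_{jj}=a_j,\qquad L_{ij}\bar L_{jj}=v_i,\qquad L_{ij}\bar L_{kj}=\theta_jv_iv_k,
\qquad\theta_j=\frac{4\beta_j}{(1+d_j^2)^2}.
\end{equation}
Subtracting $\bfell_j\bfell_j^*$ thus cancels row and column $j$ and subtracts $\theta_jv_iv_k$ from the trailing block. For $d_j=1$ this is the usual update, and the column is not exceptional. For $d_j=0$ there is no update. If $d_j>0$, multiplying the $\mu$-coefficients by $\sqrt{a_j/d_j}$ and dividing the $\nu$-coefficients by the same number gives the column of \cite{EH}. Our scaling remains finite as $d_j\to0$.

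It remains to choose $d_j$. Fix a threshold $\sigma>0$. A discontinuous rule would wait for a pivot below $\sigma$ and then set $d_i=0$ on its whole front. We call such an event a \emph{cut}. A cut isolates $T_j$ from the later steps, so each cut can be charged to its own eigenvalue below $\sigma$. This is the idea of Gavril's greedy clique cover of a chordal graph \cite{Gavril}.

To make the rule continuous, we let cuts slide along the elimination tree. A pivot slightly below $\sigma$ produces a small \emph{carry} $c_j$, which is amplified on its way toward the root and causes a cut if it reaches $1$. As the pivot decreases, that cut moves down from front to front. At a branch point the carries are added modulo $1$. This keeps the rule continuous when cuts approach from several branches at once.

Algorithm~\ref{alg:factor} implements this, with
\[
\phi(s)=\min\{1,\max\{0,s\}\}.
\]
Cuts are recorded in a vector $\bfz\in[0,1]^K$. A cut of the second kind sets $\bfz$ to zero on $F_{p(j)}$ when $u=1$, on $N_j$ when $u=2$, and on $F_j$ when $u\ge3$, and it interpolates between these.

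\begin{algorithm}
\caption{Continuous hemiplex Cholesky factorization with threshold $\sigma>0$. The matrix $\bfA$ is overwritten by the reduced matrices.}
\label{alg:factor}
\begin{algorithmic}
\State $\bfz\gets(1,\ldots,1)$
\For{$j\gets1\textrm{ to }K$}
  \State $a_j\gets A_{jj}$; \quad $v_i\gets A_{ij}$ for $i\in N_j$
  \State $t\gets\sum_{i:\,p(i)=j}c_i$
  \If{$t\ge1$} \Comment{Cut of the first kind}
    \State $z_i\gets0$ for $i\in F_j$
  \EndIf
  \State $u\gets3(t-\lfloor t\rfloor)+3z_j\,\phi(2-2a_j/\sigma)$
  \If{$u<1$}
    \State $c_j\gets u$
  \Else \Comment{Cut of the second kind}
    \State $c_j\gets0$
    \State $z_i\gets\min\{z_i,\phi(u-1)\}$ for $i\in F_{p(j)}$
    \State $z_i\gets0$ for $i\in N_j$
    \State $z_j\gets\min\{z_j,\phi(3-u)\}$
  \EndIf
  \State $d_j\gets z_j\,\phi(2a_j/\sigma)$
  \State Form column $j$ of $\bfL$ by \eqref{eq:column}
  \State $A_{ik}\gets A_{ik}-\theta_jv_iv_k$ for $i,k\in N_j$
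\EndFor
\end{algorithmic}
\end{algorithm}

For example, with $\sigma=1$ and $a\le1/2$ the first step makes a cut with $u=3$, and
\begin{equation}
\bfA=\begin{bmatrix}a&1\\1&1\end{bmatrix}
\qquad\textrm{gives}\qquad
\bfL=\begin{bmatrix}\mu+a\nu&0\\2\nu&\mu+\nu\end{bmatrix},
\end{equation}
which passes smoothly through the zero pivot.

The updates of $\bfA$ have the same pattern as in ordinary Cholesky factorization. The assignments on $F_{p(j)}$ can be deferred to the start of step $p(j)$ and made once for all its children. The bookkeeping then costs $O(\sum_j|F_j|)$ operations.

\subsection{Counting the cuts}

Define a diagonal matrix $\bfE$, with entries in $[0,\infty]$, by
\begin{equation}
\label{eq:E}
E_j=\frac1{\theta_j}-a_j=\frac{a_j(1-d_j^2)^2}{4d_j^2}\quad\textrm{if }d_j>0,
\qquad E_j=\infty\quad\textrm{if }d_j=0 .
\end{equation}
Thus $E_j=0$ exactly when $d_j=1$. From now on $\bfA$ denotes the original matrix. Call a vertex set $C$ \emph{low} if $\lambda_1(\bfA[C])<\sigma$. If there are $m$ pairwise separated low sets, their lowest eigenvectors span an $m$-dimensional space on which $\bfy^T\bfA\bfy<\sigma\|\bfy\|^2$ for $\bfy\ne0$. Hence $\bfA$ has at least $m$ eigenvalues below $\sigma$.

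\begin{lemma}
\label{lem:low}
Let $U=\{i:d_i>0\}$. Then $(\bfA+\bfE)[U]$ is positive-definite. If $a_j<\sigma$, there is a connected low set $C_j\subseteq T_j$ with $j\in C_j$ and $C_j\setminus\{j\}\subseteq U$.
\end{lemma}
\begin{proof}
A step $i\notin U$ makes no update. A step $i\in U$ makes the ordinary update for the pivot $a_i+E_i=1/\theta_i>0$. On $U$, the algorithm therefore performs Gaussian elimination on $(\bfA+\bfE)[U]$ with positive pivots, which proves the first statement.

Let $U_j=\{i\in U:i<j\}$. For the same reason, $a_j$ is the minimum of
\[
\bfy^T\bfA\bfy+\sum_{i\in U_j}E_iy_i^2
\]
over vectors supported on $U_j\cup\{j\}$ with $y_j=1$. Let $C_j$ be the component of $j$ in the subgraph induced on $U_j\cup\{j\}$. It lies in $T_j$. The other components form a decoupled positive-definite block, so the minimizer is supported on $C_j$. It satisfies $\bfy^T\bfA\bfy\le a_j<\sigma\le\sigma\|\bfy\|^2$.
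\end{proof}

\begin{lemma}
\label{lem:count}
The number of cuts is at most the number of eigenvalues of $\bfA$ below $\sigma$.
\end{lemma}
\begin{proof}
Let $n_j$ be the number of cuts made at steps in $T_j$. After step $j$, call a subset of $T_j$ \emph{sealed} if it lies in $T_i$ for some step $i\in T_j$ at which a cut was made. We show by induction that
\begin{quote}
$T_j$ contains $n_j+\lceil c_j\rceil$ pairwise separated low sets, at least $n_j$ of which are sealed.
\end{quote}
Applying this to the roots proves the lemma.

The children of $j$ supply pairwise separated low sets. These include one sealed set for each cut made so far in $T_j$, and at least $\lceil t\rceil$ spare sets. Step $j$ needs one further set for each cut that it makes, and one more if $c_j>0$. If it makes any cut, all the sets become sealed, so only their number has to be checked.

If $t\ge1$, the cut of the first kind sets $z_j=0$, and $u=3(t-\lfloor t\rfloor)$. When $t$ is an integer, $u=0$ and one spare set is needed. Otherwise two are needed, and $\lceil t\rceil\ge2$. If $0<t<1$, one is needed and one is available. If $t=u=0$, none is needed.

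There remains the case $t=0<u$, where one set is needed. Here all the sets supplied by the children are sealed. Also $a_j<\sigma$, and $z_j>0$ when $u$ is computed. We add the set $C_j$ of Lemma~\ref{lem:low}. Let $i\in T_j\setminus\{j\}$ be a step with a cut. Either kind of cut sets $\bfz$ to zero on $N_i$, so $N_i$ contains neither $j$ nor a member of $U$, and $C_j$ avoids $N_i$. As $C_j$ is connected and contains $j\notin T_i$, it also avoids $T_i$. Hence it is separated from every sealed set.
\end{proof}

\subsection{Continuity}

\begin{lemma}
\label{lem:continuous}
The numbers $a_j$, $d_j$, $\theta_j$ and the factor $\bfL$ are continuous functions of $(\bfA,\sigma)$, on the set of all symmetric matrices with pattern $G$ and all $\sigma>0$.
\end{lemma}
\begin{proof}
Let $\bfz^j$ be the vector obtained from $(1,\ldots,1)$ by applying only the cuts made at steps in $T_j$. No other step alters $z_j$. So step $j$ determines $(c_j,\bfz^j)$ from $a_j$, $\sigma$ and the pairs $(c_i,\bfz^i)$ of its children. With $z_j$ at its final value,
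\[
d_j=z_j\phi(2a_j/\sigma),\qquad \beta_j=z_j^2\,\phi(2a_j/\sigma)^2/a_j ,
\]
where $\beta_j=0$ for $a_j\le0$. Both are continuous functions of $(z_j,a_j,\sigma)$.

Take a sequence of inputs converging to $(\bfA,\sigma)$. It suffices to show that every subsequence has a further subsequence on which the outputs converge to those at $(\bfA,\sigma)$. We may therefore assume that at each step the value of $\lfloor t\rfloor$ and the outcomes of the tests are constant along the sequence, and that the bounded quantities $c_j$ and $\bfz^j$ have limits $\hat c_j$ and $\hat\bfz^j$. Symbols without hats refer to the run at $(\bfA,\sigma)$.

Let $\bfm_j$ be zero on $F_j$ and one elsewhere. We show by induction that column $j$ converges, and that one of the following holds:
\begin{enumerate}
\item[(i)] $\hat c_j=c_j$ and $\hat\bfz^j=\bfz^j$;
\item[(ii)] $\hat c_j=1$, $c_j=0$, and $\bfz^j=\min\{\hat\bfz^j,\bfm_{p(j)}\}$ entrywise.
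\end{enumerate}
The pivot and the entries below it converge, because the earlier columns do. In both (i) and (ii) the entry $z_j$ converges, since $j\notin F_{p(j)}$. So it is enough to establish (i) or (ii).

Suppose that $k$ children are in case (ii). The sum of the carries then tends to $\hat t=t+k$. The vector $\bfz$ inherited from the children converges to its value at $(\bfA,\sigma)$ outside $F_j$, and everywhere if $k=0$. If $k\ge1$, that value is zero on $F_j$. There are two cases.

\emph{The integer part along the sequence is $\lfloor\hat t\rfloor$.} The fractional parts then converge to $t-\lfloor t\rfloor$. If $k=0$, the first test has the same outcome along the sequence as at $(\bfA,\sigma)$. If $k\ge1$, the sequence makes a cut of the first kind, so its $\bfz$ also vanishes on $F_j$. Either way, $\bfz$ after the first test, and hence $u$, converge to their values at $(\bfA,\sigma)$. If the second test also has the same outcome, (i) holds. Otherwise $u=1$ and the sequence approaches this value from below. The cut with $u=1$ takes the minimum with $\bfm_{p(j)}$, so (ii) holds.

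\emph{The number $\hat t$ is a positive integer and the integer part along the sequence is $\hat t-1$.} At $(\bfA,\sigma)$, the sum $t$ is an integer, and $t\ge1$ or $k\ge1$. So $\bfz$ vanishes on $F_j$ after the first test, which gives $u=0$ and $c_j=0$. Along the sequence the fractional part tends to $1$, so $\liminf u\ge3$. The sequence therefore makes a cut of the second kind, with zero carry, whose effect tends to taking the minimum with $\bfm_j$. Hence (i) holds.
\end{proof}

We collect these results as follows.

\begin{theorem}
\label{thm:upper}
For every symmetric $\bfA$ with pattern $G$ and every $\sigma>0$, Algorithm~\ref{alg:factor} computes a lower-triangular $\bfL$ with $\bfL\bfL^*=\bfA$, in $O(\sum_j|F_j|^2)$ operations. Column $j$ is supported on $F_j$, and $\bfL$ is continuous in $(\bfA,\sigma)$. If at most $q$ eigenvalues of $\bfA$ are below $\sigma$, then $S=\{j:d_j<1\}$ lies in a union of at most $q$ fronts. In particular, there are at most $f_q$ exceptional columns.
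\end{theorem}
\begin{proof}
Only the statement about $S$ remains. Each cut lowers $\bfz$ within a single front. That front is $F_{p(j)}$ for a cut of the second kind with $u\le2$, and $F_j$ in the other cases. By Lemma~\ref{lem:count}, the indexes whose final value of $z_j$ is less than $1$ lie in at most $q$ fronts. If the final value is $z_j=1$, then $u\le2$ at step $j$. This gives $a_j\ge2\sigma/3$, and hence $d_j=1$.
\end{proof}

The algorithm does not need to be told $q$.

\subsection{Forward- and backward-substitution}

The following extends the treatment of zero pivots in \cite{EH} to intermediate values of $d_j$. Let $\bfL$ be square and lower-triangular, with $\bfL_\mu$ nonsingular. Suppose that, for each $j$ outside a set $S$, column $j$ of $\bfL_\nu$ is $\gamma_j\ne0$ times column $j$ of $\bfL_\mu$. This holds for Algorithm~\ref{alg:factor} with $\gamma_j=a_j$. It also holds in the convention of \cite{EH}, for any choice of the $d_j$, with $S=\{j:|d_j|<1\}$.

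Write $\bfy=\bfxi\mu+\bfeta\nu$. The equations $\bfL\bfy=\bfb$ and $\bfL^*\bfx=\bfy$ become
\begin{equation}
\label{eq:subst}
\bfL_\mu\bfeta+\bfL_\nu\bfxi=-2\bfb,\qquad
\bfL_\mu^T\bfx=-\bfxi,\qquad
\bfL_\nu^T\bfx=-\bfeta .
\end{equation}
Given $\bfalpha\in\Real^S$, solve the first of these by forward-substitution. For $j\in S$, set $\xi_j=\alpha_j$ and solve row $j$ for $\eta_j$. For $j\notin S$, impose $\eta_j=\gamma_j\xi_j$ and solve row $j$ for $\xi_j$. The coefficients of these unknowns are $(\bfL_\mu)_{jj}$ and $2\gamma_j(\bfL_\mu)_{jj}$, which are nonzero. Then obtain $\bfx(\bfalpha)$ from the second equation by backward-substitution. The rows of the third equation indexed by $S$ are affine in $\bfalpha$, and we write them as $\bfH\bfalpha=\bfh$. This $|S|\times|S|$ system is assembled from $|S|+1$ pairs of substitutions.

\begin{theorem}
\label{thm:solve}
The map $\bfalpha\mapsto\bfx(\bfalpha)$ is a bijection from the solutions of $\bfH\bfalpha=\bfh$ to the solutions of $\bfL\bfL^*\bfx=\bfb$. In particular, $\bfH$ and $\bfL\bfL^*$ have the same nullity.
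\end{theorem}
\begin{proof}
For $j\notin S$, row $j$ of the third equation in \eqref{eq:subst} is $\gamma_j$ times row $j$ of the second. So $\bfH\bfalpha=\bfh$ implies all of \eqref{eq:subst}. Because $\bfx$ is real, $\bfL(\bfL^*\bfx)=(\bfL\bfL^*)\bfx$, and $\bfx$ is a solution.

Conversely, let $\bfx$ be a solution and put $\bfy=\bfL^*\bfx$. Then \eqref{eq:subst} holds, and $\eta_j=\gamma_j\xi_j$ for $j\notin S$. The substitutions reproduce $\bfx$ exactly when $\bfalpha$ is the restriction of $\bfxi$ to $S$. Taking $\bfb=0$ gives the statement about nullity.
\end{proof}

\subsection{Controlling growth}

Measure the size of a factor by the \emph{growth factor}
\[
\rho=\|\bfL_+\bfL_+^T+\bfL_-\bfL_-^T\|\,/\,\|\bfA\|,
\]
which is $1$ for ordinary Cholesky factorization. Theorem~\ref{thm:upper} does not bound $\rho$. A second pass of elimination does.

\begin{theorem}
\label{thm:growth}
Fix an ordering and $1\le q<K$, and put $\sigma=\lambda_{q+1}(\bfA)$. For each of the following, there is a continuous lower-triangular factorization on $\calA_q(G)$ with that property, with column $j$ supported on $F_j$:
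\begin{enumerate}
\item[(a)] there are at most $f_q$ exceptional columns, and $\rho\le5+4\|\bfA\|/\sigma$;
\item[(b)] the exceptional columns lie in a union of at most $q$ fronts together with its neighbors in $G$, and $\rho\le5$.
\end{enumerate}
For half-bandwidth $w$ and the natural ordering, (b) has at most $q(3w+1)$ exceptional columns.
\end{theorem}
\begin{proof}
We construct a finite diagonal matrix $\bfE'\ge0$, continuous in $\bfA$, such that $\bfA+\bfE'$ is positive-definite. With its real Cholesky factor $\bfR$, take
\[
\bfL=\bfR(\mu+\nu)+\sqrt{\bfE'}\,(\mu-\nu).
\]
Only columns with $E'_j>0$ can be exceptional, and $\rho\le1+2\|\bfE'\|/\|\bfA\|$. Note that the entries $E_j=1/\theta_j-a_j$ of \eqref{eq:E} are continuous with values in $[0,\infty]$, by Lemma~\ref{lem:continuous}.

For (a), apply Algorithm~\ref{alg:factor} to $\bfA-\frac\sigma2\bfI$ with threshold $\sigma/2$. At most $q$ eigenvalues are below this threshold. Put $E'_j=\min\{E_j,\Lambda\}$, with $\Lambda=2\|\bfA\|+2\|\bfA\|^2/\sigma$. By Lemma~\ref{lem:low}, the block of $\bfA+\bfE'$ on $\{j:E_j<\Lambda\}$ has all eigenvalues above $\sigma/2$. Its Schur complement has all eigenvalues at least $\Lambda-\|\bfA\|-2\|\bfA\|^2/\sigma>0$.

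For (b), apply the algorithm to $\bfA$ with threshold $\sigma$. Let $E'_i$ be the maximum of $2\min\{E_k,\|\bfA\|\}$ over $k=i$ and the neighbors $k$ of $i$. Let $Z=\{j:E_j\ge\|\bfA\|\}$, let $X$ be its complement, and let $Y$ be the set of vertices of $X$ with a neighbor in $Z$. We have $E'_i\ge E_i$ on $X$, $E'_i\ge E_i+\|\bfA\|$ on $Y$, and $E'_i=2\|\bfA\|$ on $Z$. Writing subscripts for restrictions,
\[
\bfy^T(\bfA+\bfE')\bfy\;\ge\;\bfy_X^T\,(\bfA+\bfE)[X]\,\bfy_X+\|\bfA\|\bigl(\|\bfy_Y\|-\|\bfy_Z\|\bigr)^2 .
\]
By Lemma~\ref{lem:low}, this is positive unless $\bfy=0$. In the band case, a front and its neighbors lie in an interval of $3w+1$ indexes.
\end{proof}

Theorem~\ref{thm:solve} applies to these factors, with $S=\{j:E'_j>0\}$ and $\gamma_j=1$.

The count in (a) and the growth in (b) cannot always be had together without fill. Let $G$ be a star with its center ordered last, so that $f_1=2$. Take $A_{jj}=\epsilon>0$ and $A_{Kj}=1$ for $j<K$, and $A_{KK}=0$. In a factor without fill, a non-exceptional column $j<K$ must contribute $1/\epsilon$ to the $(K,K)$ entry, so $\rho\ge1/(\epsilon\|\bfA\|)$. As $\epsilon\to0$, bounded growth makes all $K-1$ of these columns exceptional.

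\section{The optimal number of exceptional columns}

\begin{theorem}
\label{thm:main}
Let $G$ be a graph on $K$ vertices and let $1\le q<K$. With the minimum taken over all orderings,
\begin{equation}
\label{eq:main}
\bn_q(G)\;\le\;\ex_q(G)\;\le\;\min f_q\;\le\;\bn_q(G)+\bn_{q-1}(G)\;\le\;2\bn_q(G).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\ex_1(G)=\tw(G)+1$;
\item[(b)] if $G$ is chordal, $\ex_q(G)$ is the largest number of vertices covered by $q$ cliques.
\end{enumerate}
In both cases $\ex_q(G)=\bn_q(G)=\min f_q$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. The second is Theorem~\ref{thm:upper} with $\sigma=\lambda_{q+1}(\bfA)$, which is positive and continuous on $\calA_q(G)$. The last holds because a $(q-1)$-bramble is a $q$-bramble.

For the third, let $r=\bn_q(G)$. Call a connected vertex set \emph{heavy} if the subgraph it induces has $\tw+1>r/q$. Suppose that there were $q$ pairwise disjoint heavy sets. By \eqref{eq:ST}, each would contain a $1$-bramble of order greater than $r/q$. The union of these would be a $q$-bramble of order greater than $r$, which is impossible. So the heavy sets form a $(q-1)$-bramble, and some set $Y$ of at most $\bn_{q-1}(G)$ vertices meets them all.

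No component of $G-Y$ is heavy, so $G-Y$ has an ordering whose fronts have at most $r/q$ vertices. Follow this ordering by the vertices of $Y$. Each front of $G$ then lies in $Y$ together with at most one front of $G-Y$. Hence $f_q\le|Y|+r$.

Part (a) follows from \eqref{eq:main} and \eqref{eq:ST}, since $\bn_0(G)=0$. For (b), let $r'$ be the largest size of a union of $q$ cliques. An ordering whose fronts are cliques has $f_q\le r'$. On the other hand, the single vertices of such a union form a $q$-bramble of order $r'$, because two of any $q+1$ of them share a clique.
\end{proof}

\begin{corollary}
For $K\times K$ matrices of half-bandwidth $w$, $\ex_q=\min\{K,q(w+1)\}$. For dense matrices, $\ex_1=K$.
\end{corollary}
\begin{proof}
The band graph is chordal, and its maximal cliques are the intervals of $\min\{K,w+1\}$ indexes.
\end{proof}

\begin{corollary}
For the five-point pattern on an $n\times n$ grid, with $K=n^2$ and $1\le q<K$,
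\[
\tfrac14\sqrt{qK}\le\ex_q\le4\sqrt{qK}.
\]
\end{corollary}
\begin{proof}
Let $m=\lfloor\sqrt q\rfloor$. The grid contains $m^2$ disjoint square subgrids of side $s=\lfloor n/m\rfloor$. In each, the unions of a row and a column form a $1$-bramble of order $s$. Together these give a $q$-bramble of order $m^2s\ge mn/2\ge n\sqrt q/4$.

For the upper bound, let $k=\lceil n/\sqrt q\rceil\le2n/\sqrt q$. Order last the vertices whose row or column index is divisible by $k$. There are at most $2n\sqrt q$ of them. The remaining blocks, ordered by rows, have fronts with at most $k$ other vertices. So $f_q\le2n\sqrt q+qk\le4n\sqrt q$.
\end{proof}

\section{Discussion}

Treewidth usually enters sparse factorization as the size of the largest front in the best ordering. The definition of $\ex_1(G)$ mentions neither elimination nor sparsity of the factor, and yet it gives the same number. The treewidth of a graph is thus determined by the topology of its matrices with one negative eigenvalue and their negative directions.

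For any fixed ordering, the filled graph is chordal and its fronts are cliques. By Theorems~\ref{thm:lower} and~\ref{thm:main}, Algorithm~\ref{alg:factor} with a fixed $\sigma$ is therefore optimal in the worst case on the filled pattern, simultaneously for every bound $q$ on the number of eigenvalues below $\sigma$. For a band matrix with few such eigenvalues, the order of the auxiliary system does not grow with $K$. For a dense matrix, Corollary~\ref{cor:indefinite} shows that every continuous square factorization has $K-1$ indefinite columns at some matrix with just one negative eigenvalue.

Several limitations should be kept in view. We have given no rounding-error analysis and no numerical experiments. The carry is tripled at each level of the tree, so the factor may vary very rapidly in deep trees. The operation count assumes that $\sigma$ and the ordering are supplied. Finally, the matrices of Lemma~\ref{lem:sphere} may be ill-conditioned, and for $q\ge2$ they may be singular, although for $q=1$ they never are. For chordal patterns, Appendix~\ref{sec:orthogonal} shows that the lower bound already holds on orthogonal matrices.

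One gap remains in Theorem~\ref{thm:main}. We do not know whether $\ex_q(G)=\bn_q(G)$ for non-chordal graphs when $q\ge2$. This would follow if every graph had an ordering with $f_q=\bn_q(G)$, which for $q=1$ is the theorem of Seymour and Thomas.

\appendix
\section{Orthogonal matrices}
\label{sec:orthogonal}

We use two standard facts \cite{MS}. A vector bundle with nonzero top Stiefel--Whitney class has no nowhere-zero section. If $h$ is the first Stiefel--Whitney class of the tautological line bundle on $\Real\mathrm{P}^{r-1}$, then $h^{r-1}\ne0$.

\begin{theorem}
Let $G$ be chordal and $1\le q<K$. Every continuous factorization on the symmetric orthogonal matrices with pattern $G$ and exactly $q$ negative eigenvalues has at least $\ex_q(G)$ exceptional columns at some matrix.
\end{theorem}
\begin{proof}
Let $r=\ex_q(G)\ge q$. By Theorem~\ref{thm:main}(b), splitting cliques if necessary, there are disjoint nonempty cliques $V_1,\ldots,V_q$ with $r$ vertices in all. The case $r=1$ is trivial, so assume $r\ge2$.

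Let $X$ be the set of tuples $(l_1,\ldots,l_q,l)$, where $l_i$ is a line of vectors supported on $V_i$ and $l$ is a line in $l_1\oplus\cdots\oplus l_q$. This is a closed manifold of dimension $\sum_i(|V_i|-1)+q-1=r-1$. The map $X\to\Real\mathrm{P}^{r-1}$ that sends a tuple to $l$ is a diffeomorphism over the lines with a nonzero component on every $V_i$. It therefore has degree one modulo $2$, and the pullback of $h^{r-1}$ is nonzero. This pullback is the top Stiefel--Whitney class of the sum of $r-1$ copies of the line bundle $l$. So every section of that sum has a zero.

Assign to a tuple the matrix $\bfA=\bfI-2\sum_i\bfx_i\bfx_i^T$, where $\bfx_i$ is a unit vector in $l_i$. It is orthogonal, has pattern $G$, and has exactly $q$ negative eigenvalues. A unit vector $\bfx\in l$ satisfies $\bfx^T\bfA\bfx=-1$. Define $\bfg$ by \eqref{eq:g}, and $\bfW$ as in the proof of Theorem~\ref{thm:lower}. Then $\bfx\otimes\bfW\bfg$ does not depend on the sign of $\bfx$, and so is a section of the sum. At a zero of this section, the nonzero vector $\bfg$ has at least $r$ nonzero entries.
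\end{proof}

\end{document}
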